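\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Opt}{\Pi_{\mathrm{Opt}}}

\title{Tracing the Inference-Aware Pareto Frontier\\ via Rising Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision-maker who proposes a new treatment policy wants an improvement that is both large and statistically significant. Bastani, Bastani, and McLaughlin determined the Pareto frontier between these goals when policies are evaluated by inverse propensity weighting. However, their proof requires a long analysis of Lagrange multipliers and of the derivative of the $z$-score. We give a short, self-contained proof of the full characterization, including its explicit formulas, for any number of treatments. It rests on two observations. First, only below-average treatments are eliminated, so the average rises and an eliminated treatment never returns. Second, shrinking a policy toward the incumbent preserves its expected $z$-score while making every propensity positive.
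\end{abstract}

\section{Introduction}

Treatment policies learned from data often look better in training than they do in evaluation, because optimization rewards favorable estimation errors~\citep{smith2006}. A common safeguard is to estimate the improvement over the incumbent (or \emph{observational}) policy on held-out data using inverse propensity weighting (IPW), and to require a significant result. \citet{bbm2025} proposed choosing the policy with this test in mind. Their main result identifies every policy that is Pareto optimal for expected improvement and expected $z$-score. It has two parts: an elimination procedure that generates the path of minimum-variance policies (their Theorem~2), and a description of the portion of this path that forms the frontier (their Theorem~3).

However, with multiple treatments the proof is much more involved than the answer. It solves the first-order conditions for the multipliers, follows those multipliers through each change of support, and then differentiates the $z$-score along the resulting path.

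We prove both parts by a direct construction. Each treatment carries a score, which moves at a speed equal to its mean outcome minus the average over the treatments still in use. The key point is to let a score keep moving after it reaches zero. Its positive part then gives the propensity, and its negative part certifies optimality. Once the minimum-variance policies are known to be unique, a scaling argument picks out the frontier.

\subsection{Related Work}

\paragraph{Policy learning.}
The model and the results proved here are due to \citet{bbm2025}; our contribution is the proof, and theirs is the only other proof we know. Our clock $a$ is a rescaling of their auxiliary variable $\omega$. They also use contraction toward the observational policy, to determine the sign of $\omega$. Other work trades off estimated value against estimation variance~\citep{swaminathan2015,chernozhukov2025}, without deriving this explicit frontier.

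\paragraph{Portfolio selection.}
Tracing a mean--variance frontier one linear piece at a time goes back to \citet{markowitz1956}. Our variance is diagonal up to a rank-one term. Absorbing such a term into one scalar is familiar from single-index models~\citep{elton1976,kercheval2026}. The scaling argument uses the observation of \citet{tobin1958} that mixing with a riskless asset scales excess return and risk equally; here the observational policy is the riskless asset. Passing from a penalized minimizer to a constrained one is the sufficiency argument of \citet{everett1963}.

\paragraph{Projection onto the simplex.}
Permanent deletion justified by a rising average underlies the projection algorithm of \citet{michelot1986}; see also \citet{condat2016}. Our path is a weighted version of the simplex projection curve, which \citet{gupta2020} show has linearly many breakpoints. Its velocity, payoff minus average payoff, is that of the projection dynamic in population games~\citep{lahkar2008}. We borrow these ideas, but the proof invokes no result from any of the papers above.

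\subsection{Contributions}

We prove Theorems~2 and~3 of \citet{bbm2025} at full strength, allowing tied means and simultaneous eliminations. Four steps of the original argument are replaced:
\begin{itemize}
\item \textbf{Zero propensities stay zero.} The induction over treatments and multipliers in their Proposition~7 becomes the remark that deleting below-average terms raises an average.
\item \textbf{The pieces fit together.} Their Theorem~2 needs a calculation matching the formulas on both sides of each breakpoint. Our path is continuous by construction.
\item \textbf{The path is optimal.} In place of solving the first-order system (their Propositions~3 and~4), we expand one quadratic, which also gives uniqueness.
\item \textbf{The tradeoff is strict.} Their Theorem~3 rests on a derivative calculation for the $z$-score and a concavity proof for the improvement (their Proposition~9). We need neither, and obtain monotonicity of the $z$-score as a corollary.
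\end{itemize}

\section{General Framework}

We first recall the problem (Section~\ref{sec:problem}) and its minimum-variance relaxation (Section~\ref{sec:convex}). Section~\ref{sec:binary} illustrates the answer for one treatment, and Section~\ref{sec:multi} states the general results. Appendix~\ref{apx:proofs} contains the complete proofs.

\subsection{Problem Formulation}
\label{sec:problem}

There are independent units $n\in[N]$ and treatments $t\in\T=\{0,\ldots,K\}$. The potential outcome $Y_{n,t}$ has mean $\mu_{n,t}$ and variance $\sigma_{n,t}^2$. A \emph{policy} $\pi$ gives each unit a probability vector $\pi_n$ on $\T$. The observed treatment $T_n$ is drawn from $\pi_n^o$, independently of the potential outcomes, where the observational policy $\pi^o$ has only positive entries. The IPW estimate of the improvement of $\pi$ over $\pi^o$ is
\[
\hat\tau(\pi)=\frac1N\sum_{n=1}^N Y_{n,T_n}\left(\frac{\pi_{n,T_n}}{\pi^o_{n,T_n}}-1\right).
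\]
Write $m_{n,t}=\mu_{n,t}^2+\sigma_{n,t}^2$ and $w_{n,t}=\pi^o_{n,t}/m_{n,t}$. With $x=\pi_n-\pi_n^o$, the $n$th summand has mean $\mu_n\cdot x$ and second moment $\sum_t x_t^2/w_{n,t}$. Its variance is therefore
\[
V_n(x)=\sum_{t\in\T}\frac{x_t^2}{w_{n,t}}-(\mu_n\cdot x)^2,
\]
and the mean and variance of $\hat\tau(\pi)$ are
\[
\tau(\pi)=\frac1N\sum_{n=1}^N\mu_n\cdot(\pi_n-\pi_n^o),
\qquad
s^2(\pi)=\frac1{N^2}\sum_{n=1}^N V_n(\pi_n-\pi_n^o).
\]
The expected $z$-score is $Z(\pi)=\tau(\pi)/s(\pi)$. It is undefined at $\pi^o$, which is excluded from comparisons. A policy $\pi'$ \emph{dominates} $\pi$ if
\[
\tau(\pi')\ge\tau(\pi),\qquad Z(\pi')\ge Z(\pi),\qquad (\tau(\pi'),s(\pi'))\ne(\tau(\pi),s(\pi)).
\]
The \emph{Pareto frontier} $\Opt$ is the set of undominated policies $\pi\ne\pi^o$.

\subsection{Convex Relaxation Framework}
\label{sec:convex}

Let $\tau_{\max}=\max_\pi\tau(\pi)$. The set of minimum-variance policies is
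\[
\Pi_\Lambda=\bigcup_{\lambda\in[0,\tau_{\max}]}\ \operatorname*{arg\,min}_{\pi:\,\tau(\pi)=\lambda}s^2(\pi).
\]
Its description uses four quantities attached to a unit $n$ and a nonempty set $S\subseteq\T$:
\begin{align*}
\bar\mu_{n,S}&=\frac{\sum_{t\in S}w_{n,t}\mu_{n,t}}{\sum_{t\in S}w_{n,t}},
&
Q_{n,S}&=1-\sum_{t\in S}w_{n,t}(\mu_{n,t}-\bar\mu_{n,S})^2,\\
c_{n,S}&=\frac{\sum_{t\notin S}\pi^o_{n,t}}{\sum_{t\in S}w_{n,t}},
&
L_{n,S}&=\sum_{t\notin S}\pi^o_{n,t}(\bar\mu_{n,S}-\mu_{n,t}).
\end{align*}
Put $Q_n=Q_{n,\T}$. Throughout, we assume $m_{n,t}>0$ and $Q_n>0$. The original statement divides by these same numbers, so it needs both conditions to be meaningful.\footnote{Both hold if the outcome variances are positive, since then $1-Q_n\le\sum_tw_{n,t}\mu_{n,t}^2<1$. Noiseless outcomes can violate them: $\pi_n^o=(\frac12,\frac12)$, $\mu_n=(-1,1)$, and $\sigma_n=0$ give $Q_n=0$.}

\begin{proposition}
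\label{prop:positive}
We have $Q_{n,S}\ge Q_n$ for every nonempty $S$. Also, $V_n(h)>0$ for every nonzero $h$ with $\sum_th_t=0$.
\end{proposition}

In particular, $Z(\pi)$ is defined for every $\pi\ne\pi^o$.

\section{Single Treatment Setting}
\label{sec:binary}

Theorem~\ref{thm:path} below shows that $\Pi_\Lambda$ consists of the minimizers of $s^2-\zeta\tau$ for $\zeta\ge0$. When $K=1$, these can be read off. Write $\pi_n-\pi_n^o=(-\alpha_n,\alpha_n)$, $\tau_n=\mu_{n,1}-\mu_{n,0}$, and $\eta_n=V_n((-1,1))>0$. Then
\[
s^2(\pi)-\zeta\tau(\pi)=\frac1{N^2}\sum_{n=1}^N\left(\eta_n\alpha_n^2-N\zeta\tau_n\alpha_n\right),
\]
so the optimal $\alpha_n$ is $N\zeta\tau_n/(2\eta_n)$ clipped to $[-\pi^o_{n,1},1-\pi^o_{n,1}]$. This is Theorem~1 of \citet{bbm2025}. Each propensity moves in one direction until it reaches the boundary. With more treatments, propensities can reverse direction, and the difficulty is to show that none comes back from zero.

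\section{Multiple Treatment Setting}
\label{sec:multi}

We now allow any $K\ge1$. We compute $\Pi_\Lambda$ (Section~\ref{sec:superset}), extract the frontier from it (Section~\ref{sec:structure}), and deduce the behavior of the $z$-score (Section~\ref{sec:power}).

\subsection{Superset of the Pareto Frontier}
\label{sec:superset}

For each unit $n$, start from $S=\T$ and $a^0=0$, and run the following procedure.
\begin{itemize}
\item[1)] If $\mu_{n,t}$ is constant on $S$, set $\zeta_{n,t}=\infty$ for all $t\in S$ and stop.
\item[2)] For $t\in S$, let $\hat a_t=(m_{n,t}+c_{n,S})/(\bar\mu_{n,S}-\mu_{n,t})$, read as $\infty$ if the denominator is zero.
\item[3)] Replace $a^0$ by the least $\hat a_t$ that exceeds it. For each $t\in S$ attaining this value, set
\[
\zeta_{n,t}=\frac2N\left(Q_{n,S}\,a^0-L_{n,S}\right).
\]
\item[4)] Delete those treatments from $S$ and go to 1).
\end{itemize}
Given $\zeta\ge0$, take $S=\{t\mid\zeta_{n,t}>\zeta\}$ and define
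\begin{equation}
\label{eq:policy}
\pi^*_{n,t}(\zeta)=
\begin{cases}
\displaystyle\pi^o_{n,t}+w_{n,t}\left(c_{n,S}+(\mu_{n,t}-\bar\mu_{n,S})\,\frac{N\zeta/2+L_{n,S}}{Q_{n,S}}\right)&\text{if }t\in S,\\[2mm]
0&\text{if }t\notin S.
\end{cases}
\end{equation}
These are exactly the procedure and policy in Theorem~2 of \citet{bbm2025}. Their zero set is $\T\setminus S$, and their remaining variables are
\[
\hat\omega_{n,t}=\frac{2Q_n}{N}\hat a_t,\qquad
\omega_n^0=\frac{2Q_n}{N}a^0,\qquad
\omega_n^*(\zeta)=\frac{2Q_n}{N}\cdot\frac{N\zeta/2+L_{n,S}}{Q_{n,S}}.
\]
Let $\zeta_{\max}$ be the largest finite $\zeta_{n,t}$, or zero if there is none.

\begin{theorem}
\label{thm:path}
The procedure stops after at most $K$ rounds of deletion, and
\[
\Pi_\Lambda=\{\pi^*(\zeta)\mid\zeta\ge0\}.
\]
More precisely:
\begin{itemize}
\item[(a)] $\pi^*$ is a continuous path of policies that starts at $\pi^o$ and is constant for $\zeta\ge\zeta_{\max}$, and $\pi^*_{n,t}(\zeta)=0$ exactly when $\zeta\ge\zeta_{n,t}$;
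\item[(b)] $\tau(\pi^*(\zeta))$ increases strictly from $0$ to $\tau_{\max}$ on $[0,\zeta_{\max}]$;
\item[(c)] $\pi^*(\zeta)$ is the unique policy minimizing $s^2-\zeta\tau$.
\end{itemize}
\end{theorem}

Intuitively, probability flows from treatments below the current average $\bar\mu_{n,S}$ to treatments above it. For example, take one unit with uniform $\pi^o$, means $(0,2,3)$, and variances $(10,6,1)$. The average starts at $5/3$, so treatments $1$ and $2$ both gain until the policy reaches $(0,\frac25,\frac35)$ at $\zeta=152/15$. The average then rises to $5/2$. Treatment $1$ reverses direction, while treatment $0$ is further below average than before. The path ends at $(0,0,1)$ when $\zeta=172/3$.

\subsection{Structure of the Pareto Frontier}
\label{sec:structure}

Suppose now that $\tau_{\max}>0$; otherwise $\tau$ vanishes identically and no treatment is ever eliminated. Let $\zeta_{\min}=\min_{n,t}\zeta_{n,t}\in(0,\zeta_{\max}]$ be the first parameter at which a propensity vanishes.\footnote{The minimum includes $t=0$, in agreement with the verbal definition in \citet{bbm2025}. Their displayed definition omits this index; the example above shows that it is needed.}

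\begin{theorem}
\label{thm:frontier}
We have $\Opt=\{\pi^*(\zeta)\mid\zeta_{\min}\le\zeta\le\zeta_{\max}\}$.
\end{theorem}

In words, a minimum-variance policy is Pareto optimal exactly when it has a zero entry. Without one, it can be pushed further from $\pi^o$ at no cost in $z$-score. With one, it cannot be a proper contraction of another policy, and by uniqueness this rules out domination.

\subsection{Statistical Power}
\label{sec:power}

\begin{corollary}
\label{cor:z}
The expected $z$-score $Z(\pi^*(\zeta))$ is constant on $(0,\zeta_{\min}]$ and strictly decreasing on $[\zeta_{\min},\zeta_{\max}]$. Its initial value is
\[
\max_{\pi\ne\pi^o}Z(\pi)=\sqrt{\sum_{n=1}^N\frac{1-Q_n}{Q_n}}.
\]
\end{corollary}

\section{Conclusion}

We have derived the inference-aware Pareto frontier from a rising average, the expansion of a quadratic, and a scaling argument. The proof shows that the specific form of the IPW variance matters for computing the path, whereas locating the frontier on it uses only homogeneity and uniqueness. Capacity constraints couple the units and fall outside our construction; it would be interesting to know which of them still make every elimination permanent.

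\begin{thebibliography}{99}
\small

\bibitem[{Bastani et~al.(2025)}]{bbm2025}
Bastani H, Bastani O, McLaughlin B (2025) Beating the winner's curse via inference-aware policy optimization. arXiv:2510.18161.

\bibitem[{Chernozhukov et~al.(2025)}]{chernozhukov2025}
Chernozhukov V, Lee S, Rosen AM, Sun L (2025) Policy learning with confidence. arXiv:2502.10653.

\bibitem[{Condat(2016)}]{condat2016}
Condat L (2016) Fast projection onto the simplex and the $\ell_1$ ball. \emph{Mathematical Programming} 158:575--585.

\bibitem[{Elton et~al.(1976)}]{elton1976}
Elton EJ, Gruber MJ, Padberg MW (1976) Simple criteria for optimal portfolio selection. \emph{Journal of Finance} 31(5):1341--1357.

\bibitem[{Everett(1963)}]{everett1963}
Everett H (1963) Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. \emph{Operations Research} 11(3):399--417.

\bibitem[{Gupta et~al.(2020)}]{gupta2020}
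Gupta S, Mortagy H, Pokutta S (2020) A unifying perspective on descent directions for constrained minimization and switching criteria. arXiv:2006.08426, revised version.

\bibitem[{Kercheval and Sowunmi(2026)}]{kercheval2026}
Kercheval A, Sowunmi O (2026) The long-only minimum variance portfolio in a one-factor market: Theory and asymptotics. arXiv:2604.09986.

\bibitem[{Lahkar and Sandholm(2008)}]{lahkar2008}
Lahkar R, Sandholm WH (2008) The projection dynamic and the geometry of population games. \emph{Games and Economic Behavior} 64(2):565--590.

\bibitem[{Markowitz(1956)}]{markowitz1956}
Markowitz H (1956) The optimization of a quadratic function subject to linear constraints. \emph{Naval Research Logistics Quarterly} 3:111--133.

\bibitem[{Michelot(1986)}]{michelot1986}
Michelot C (1986) A finite algorithm for finding the projection of a point onto the canonical simplex of $\mathbb{R}^n$. \emph{Journal of Optimization Theory and Applications} 50(1):195--200.

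\bibitem[{Smith and Winkler(2006)}]{smith2006}
Smith JE, Winkler RL (2006) The optimizer's curse: Skepticism and postdecision surprise in decision analysis. \emph{Management Science} 52(3):311--322.

\bibitem[{Swaminathan and Joachims(2015)}]{swaminathan2015}
Swaminathan A, Joachims T (2015) Batch learning from logged bandit feedback through counterfactual risk minimization. \emph{Journal of Machine Learning Research} 16:1731--1755.

\bibitem[{Tobin(1958)}]{tobin1958}
Tobin J (1958) Liquidity preference as behavior towards risk. \emph{Review of Economic Studies} 25(2):65--86.

\end{thebibliography}

\appendix
\section{Proofs}
\label{apx:proofs}

We drop the index $n$ when working with a single unit, and write $y^\pm=\max\{\pm y,0\}$.

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
A weighted mean minimizes weighted squared error, so
\[
1-Q_S\le\sum_{t\in S}w_t(\mu_t-\bar\mu_\T)^2\le1-Q.
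\]
If $\sum_th_t=0$, then Cauchy--Schwarz gives
\[
(\mu\cdot h)^2=\Big(\sum_t(\mu_t-\bar\mu_\T)h_t\Big)^2\le(1-Q)\sum_t\frac{h_t^2}{w_t}.
\]
Hence $V(h)\ge Q\sum_th_t^2/w_t$, which is positive for $h\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
We construct a path for each unit, identify it with $\pi^*$, and check that it is optimal.

\medskip\noindent\emph{Step 1: The path.}
Run a clock $a\ge0$. Give each treatment a continuous score $g_t(a)$ with $g_t(0)=m_t>0$, and start with $S=\T$. Every score, whether or not $t\in S$, moves at speed $\mu_t-\bar\mu_S$. When scores in $S$ reach zero, delete those treatments from $S$. The deletions divide time into \emph{phases}.

The sum $\sum_{t\in S}w_tg_t$ starts at $1$, has speed zero, and loses only zero terms at a deletion. It therefore always equals $1$. In particular, $S$ is never empty, so the scores are defined for all $a\ge0$ and there are at most $K$ rounds of deletion.

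A score reaches zero only by falling, so each deleted treatment has $\mu_t<\bar\mu_S$. \emph{Deleting below-average terms raises the average.} Thus a deleted treatment stays below average, and its score keeps falling. It follows that
\[
p_t(a)=w_t\,g_t(a)^+
\]
defines a probability vector with support $S$, continuous in $a$, with $p(0)=\pi^o$.

If $\mu$ is not constant on $S$, some score in $S$ is falling, and the phase ends. Otherwise the phase is the last one. In that case $p$ is constant, and $S$ consists of the treatments with the largest mean, since all others are below average.

\medskip\noindent\emph{Step 2: The formulas.}
The difference $g_t-m_t-a\mu_t$ is the same for all $t$, because it starts at zero and has speed $-\bar\mu_S$. The identity $\sum_{t\in S}w_tg_t=1$ determines its value, giving
\begin{equation}
\label{eq:score}
g_t(a)=m_t+c_S+a(\mu_t-\bar\mu_S)\qquad\text{for all }t\in\T.
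\end{equation}
For $t\in S$, the root of this affine function is $\hat a_t$. A phase ends at the first such root after its start, so the procedure lists exactly our phases, with $a^0$ running through their endpoints.

Let $x=p(a)-\pi^o$. Then $x_t=w_t(c_S+a(\mu_t-\bar\mu_S))$ on $S$ and $x_t=-\pi_t^o$ off $S$. Since $\sum_tx_t=0$,
\begin{equation}
\label{eq:gain}
\mu\cdot x=\sum_t(\mu_t-\bar\mu_S)x_t=(1-Q_S)a+L_S.
\end{equation}
Now change clocks by setting
\begin{equation}
\label{eq:clock}
\frac{N\zeta}{2}=a-\mu\cdot x=Q_Sa-L_S.
\end{equation}
The middle expression is continuous in $a$ and vanishes at $a=0$. The last has slope $Q_S\ge Q>0$ in every phase. Hence $a\mapsto\zeta$ is an increasing piecewise linear bijection of $[0,\infty)$. By continuity, it sends the deletion time of $t$ to the number $\zeta_t$ assigned in 3), so the current set is $S=\{t\mid\zeta_t>\zeta\}$. Solving \eqref{eq:clock} for $a$ and substituting in \eqref{eq:score} shows that $p(a)$ is the vector \eqref{eq:policy}. This proves (a).

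The gain \eqref{eq:gain} starts at zero and has slope $1-Q_S>0$ until the last phase, where it is maximal. Averaging over units proves (b).

\medskip\noindent\emph{Step 3: Optimality.}
Fix $\zeta\ge0$ and any policy $\pi$. For each unit, take the $a$ given by \eqref{eq:clock} and let $h=\pi_n-p(a)$. Since $x_t/w_t=g_t^+-m_t=g_t^-+g_t-m_t$, equations \eqref{eq:score} and \eqref{eq:clock} give
\[
\frac{x_t}{w_t}-(\mu\cdot x)\mu_t=\frac{N\zeta}{2}\mu_t+g_t^-+(c_S-a\bar\mu_S).
\]
Multiply by $2h_t$ and sum over $t$. The left side becomes the cross term $V(x+h)-V(x)-V(h)$, and the last term on the right drops out because $\sum_th_t=0$. Thus
\[
V(x+h)-V(x)-N\zeta\,\mu\cdot h=V(h)+2\sum_tg_t^-h_t.
\]
If $g_t^->0$, then $p_t=0$ and so $h_t\ge0$. By Proposition~\ref{prop:positive}, the right side is therefore positive unless $h=0$. Summing over units and dividing by $N^2$ yields
\[
s^2(\pi)-\zeta\tau(\pi)>s^2(\pi^*(\zeta))-\zeta\tau(\pi^*(\zeta))\qquad\text{for all }\pi\ne\pi^*(\zeta),
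\]
which is (c).

By (c), $\pi^*(\zeta)$ is the only minimizer of $s^2$ at its own level of $\tau$. By (a) and (b), these levels fill $[0,\tau_{\max}]$. Hence $\Pi_\Lambda=\{\pi^*(\zeta)\mid\zeta\ge0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
For $\theta>0$, let $\pi^\theta=\pi^o+\theta(\pi-\pi^o)$. Passing from $\pi$ to $\pi^\theta$ multiplies both $\tau$ and $s$ by $\theta$, so it preserves $Z$.

Let $\pi\in\Opt$. Then $\tau(\pi)>0$, since otherwise a maximizer of $\tau$ dominates it. Any policy with the same $\tau$ and smaller $s$ would also dominate it, so $\pi=\pi^*(\zeta)$ for some $\zeta\le\zeta_{\max}$. If $\zeta<\zeta_{\min}$, every entry of $\pi$ is positive. Then $\pi^\theta$ is a policy for some $\theta>1$, and it dominates $\pi$. Hence $\zeta\ge\zeta_{\min}$.

Conversely, let $\pi^*=\pi^*(\zeta)$ with $\zeta\ge\zeta_{\min}$, so that $\tau(\pi^*)>0$ and $\pi^*$ has a zero entry. Suppose $\tau(\pi)\ge\tau(\pi^*)$ and $Z(\pi)\ge Z(\pi^*)$, and put $\theta=\tau(\pi^*)/\tau(\pi)\in(0,1]$. The policy $\pi^\theta$ has the same improvement as $\pi^*$ and no larger variance, so $\pi^\theta=\pi^*$ by Theorem~\ref{thm:path}(c). But $\pi^\theta\ge(1-\theta)\pi^o$ entrywise, so the zero entry forces $\theta=1$. Thus $\pi=\pi^*$, and $\pi^*$ is undominated.
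\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:z}]
On $[\zeta_{\min},\zeta_{\max}]$ the improvement strictly increases and no policy is dominated, so $Z$ strictly decreases. For $\zeta<\zeta_{\min}$ every unit has $S=\T$, so $x_t=aw_t(\mu_t-\bar\mu_\T)$ with $a=N\zeta/(2Q)$. Then $\mu\cdot x=a(1-Q)$ and $V(x)=a^2Q(1-Q)$. With $R=\sum_n(1-Q_n)/Q_n$, this gives $\tau=\zeta R/2$ and $s^2=\zeta^2R/4$. Hence $Z=\sqrt R$ on $(0,\zeta_{\min})$, and at $\zeta_{\min}$ by continuity. Finally, a policy with $\tau>0$ has $z$-score at most that of the member of $\Pi_\Lambda$ with the same improvement, so $\sqrt R$ is the maximum.
\end{proof}

\end{document}
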